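# Short Proofs for the B-semismooth Newton Method in Partial Correlation Network Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kim, Lee and Won on the B-semismooth Newton method for the ACCORD estimator. The theorem says that the Newton direction is well defined and has a closed form in terms of a linear complementarity problem. When the end point of the step is taken as the unknown, the Newton equation becomes the optimality condition of a strictly convex quadratic program, and the full theorem follows. The same program bounds all end points uniformly, which leads to an elementary analysis of the damped method. We recover the accompanying global convergence theorem with two corrections, and show by an explicit two-variable example that both are needed.

## 1 Introduction

In a partial correlation network, two variables are joined when they remain correlated after the linear effect of all other variables is removed. The edges are the nonzero off-diagonal entries of the precision matrix. The graphical lasso [6] estimates them by penalized likelihood, but its optimality condition contains a matrix inverse. The ACCORD estimator [11] avoids this inverse, and its objective splits over the rows of the unknown matrix. For data $X\in\mathbb R^{n\times p}$, $S=X^\top X/n$ and $\lambda>0$, each row solves, after relabeling,

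$$\min_{\omega\in\mathbb R^p}\ \tfrac12\omega^\top S\omega+h(\omega),\qquad h(\omega)=-\log\omega_1+\lambda\sum_{i\ge2}|\omega_i|.\tag{1}$$

Kim, Lee and Won [10] solve (1) by Pang's Newton method for B-differentiable equations [13], following the treatment of the lasso by Hans and Raasch [7]. The result they call their main theorem [10, Theorem 3.4] solves the Newton equation through a linear complementarity problem (LCP). Its proof uses elimination in a five-block system, a Schur complement, and the solvability theorem for LCPs with a P-matrix. A second theorem [10, Theorem 3.8] concerns global convergence of the damped method.

This note derives both analyses from one quadratic program. First, we prove the main theorem at full strength, including the LCP lemma on which it rests (Theorem 2.1). Second, we analyze the damped method (Theorem 3.1). Here the published statement cannot be proved in full, because part 2 of [10, Theorem 3.8] is false and its rate assertion needs a restriction on the line search (Section 4). We prove its other assertions as stated and these two in corrected form. A small safeguard restores convergence from every starting point (Corollary 3.2).

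The proofs are in the Appendix. They use the Karush–Kuhn–Tucker (KKT) theorem for convex quadratic programs, basic properties of subdifferentials and proximal maps, and Taylor's theorem. No result of [10] is assumed.

## 2 The B-semismooth Newton step

### 2.1 The Newton equation

Write $x=(\omega,d)\in\mathbb R^{2p}$ and $u=\omega+d$, and let

$$F(x)=\begin{pmatrix}S\omega+d\\ \omega-\operatorname{prox}_h(u)\end{pmatrix}.$$

The roots of $F$ are the pairs $(\omega,-S\omega)$ with $\omega$ a minimizer of (1). Put

$$a=\tfrac12\Big(u_1+\sqrt{u_1^2+4}\Big)>0,\qquad s_i=\operatorname{sign}u_i .$$

The first coordinate of $\operatorname{prox}_h(u)$ is $a$, and the others are $s_i(|u_i|-\lambda)_+$. Split $\{2,\dots,p\}$ into

$$\mathcal A=\{i:|u_i|>\lambda\},\qquad \mathcal I^\pm=\{i:u_i=\pm\lambda\},\qquad \mathcal I^0=\{i:|u_i|<\lambda\}.$$

We call $\mathcal K=\mathcal I^+\cup\mathcal I^-$ the set of *kinks* and put $\mathcal B=\{1\}\cup\mathcal A\cup\mathcal K$. All these sets depend on $x$. Near a point without kinks, they are constant and $F$ is smooth.

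With $F'(x;v)$ denoting the one-sided directional derivative, the Newton equation at $x$ is

$$F(x)+F'(x;v)=0.\tag{2}$$

### 2.2 Solvability via a quadratic program

Define a matrix and a vector indexed by $\mathcal B$:

$$H=S_{\mathcal B\mathcal B}+\operatorname{diag}(a^{-2},0,\dots,0),\qquad g=(2/a,\,-\lambda s_{\mathcal A\cup\mathcal K}).$$

Let $E$ be the $\mathcal B\times\mathcal K$ matrix given by $E^\top z=(s_iz_i)_{i\in\mathcal K}$, so that $E^\top E=I$.

**Theorem 2.1** (cf. [10, Lemma 3.3 and Theorem 3.4]). *Suppose that the columns $X_{\mathcal B}$ are linearly independent. Then $H$ and $M=E^\top H^{-1}E$ are symmetric positive definite. With $q=E^\top H^{-1}g$, the LCP*

$$\xi\ge0,\qquad \eta=M\xi+q\ge0,\qquad \xi^\top\eta=0\tag{3}$$

*has exactly one solution. Equation (2) also has exactly one solution, namely*

$$v=(w,-Sw)-x,\qquad w_{\mathcal B}=H^{-1}(g+E\xi),\qquad w_{\mathcal I^0}=0.\tag{4}$$

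*Moreover, $w_{\mathcal B}$ is the solution of*

$$\min_z\ \tfrac12z^\top Hz-g^\top z\quad\text{subject to}\quad E^\top z\ge0.\tag{5}$$

If $\mathcal K$ is empty, the LCP, the constraint and the term $E\xi$ are absent. The rank hypothesis is that of [10]; see equation (27) and line 5 of Algorithm 1 there. Appendix A.2 checks that (3) and (4) are the LCP and the block formulas of [10] in shorter notation.

Since $z=0$ is feasible in (5), we also obtain a bound that does not depend on $x$.

**Corollary 2.2.** *As $x$ ranges over all points at which $X_{\mathcal B}$ has full column rank, the vector $w$ in (4) stays in a bounded set.*

## 3 The damped method

### 3.1 Line search and proximal phases

Let $\theta=\frac12\|F\|^2$. Fix $\sigma\in(0,1)$, factors $\rho_k\in[\underline\rho,1)$ with $\underline\rho>0$, and a first exponent $m_0\in\{0,1\}$. The method of [10], with zero stopping tolerance, is as follows.

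**Algorithm 1.** Start from any $x^0$. While $F(x^k)\ne0$, do one of the following.

- *Newton step.* If $X_{\mathcal B(x^k)}$ has full column rank, take $v^k$ from (4) and set $x^{k+1}=x^k+t_kv^k$. Here $t_k$ is the first $t$ among $\rho_k^{m_0},\rho_k^{m_0+1},\dots$ such that
$$\theta(x^k+tv^k)\le(1-2\sigma t)\,\theta(x^k).\tag{6}$$
- *Proximal phase.* Otherwise put $t_k=0$. Starting from $x^k$, apply
$$\omega^+=\operatorname{prox}_{\tau h}(\omega-\tau S\omega),\qquad d^+=-S\omega^+\tag{7}$$
one or more times, until $\theta\le\theta(x^k)$. Call the result $x^{k+1}$.

The dual update in (7) is left implicit in [10], and we use the one given by the equation $S\omega+d=0$. For the proximal step sizes we assume constants $\underline\tau,\kappa>0$ such that

$$\tau\ge\underline\tau,\qquad \tau\,\delta^\top S\delta\le2(1-\kappa)\|\delta\|^2,\qquad\text{where }\delta=\omega-\omega^+.\tag{8}$$

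This covers both rules of [11]: a fixed $\tau<2/\|S\|$, and backtracking, for which $\kappa=1/2$.

### 3.2 Global convergence

**Theorem 3.1.** *Let $x^\ast$ be a root of $F$ such that $\mathcal K(x^\ast)=\emptyset$ and $X_{\mathcal B(x^\ast)}$ has full column rank. Then $x^\ast$ is the only root, and every line search and proximal phase terminates. An infinite run of Algorithm 1 has finitely many proximal phases and converges to a point $x^\dagger$. Furthermore:*

1. *If $\limsup t_k>0$, or merely $\sum t_k=\infty$, then $x^\dagger=x^\ast$.*
2. *If $\mathcal K(x^\dagger)=\emptyset$, then $x^\dagger=x^\ast$.*
3. *If $x^\dagger=x^\ast$, $m_0=0$ and $\sigma<1/2$, then eventually $t_k=1$, and $\|x^{k+1}-x^\ast\|=O(\|x^k-x^\ast\|^2)$.*

The condition on kinks in part 2 and the conditions on $m_0$ and $\sigma$ in part 3 do not appear in [10, Theorem 3.8]. The former can be removed by refusing very short steps.

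**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $m_0=0$, $\sigma<1/2$ and $\underline t\in(0,1]$. Replace each Newton step with $t_k<\underline t$ by a proximal phase. Then, from every $x^0$, the method has finitely many proximal phases and either reaches $x^\ast$ or converges to it quadratically.*

**Comparison to earlier work.** For $\ell_1$ penalties, the reduction of the Newton equation to an LCP is due to Hans and Raasch [7, 8]. They, like [10], solve for the direction and form a Schur complement. Solving for the next iterate is customary in primal-dual active set methods [9], and the link between symmetric LCPs and quadratic programs is classical [4]. Indeed, [10, Section 3.2] mentions a quadratic program in $v$, although its proof does not use one. Our simplification is to identify the program (5), which gives existence, uniqueness, the LCP, the formula and the uniform bound together.

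That bound replaces the compactness of the level sets of $\theta$ used in [7, 8], where the Hessian is positive definite. Our count of proximal phases is a quasi-Fejér argument [3] based on the standard forward–backward inequality [1]. The arguments for parts 2 and 3 are the classical ones for smooth equations, and a regularity condition at the accumulation point already appears in [13, 7]. Switching methods after a short step is taken from [8], and shrinkage steps are used as a fallback in [12].

## 4 Counterexamples to the uncorrected convergence statement

Take $n=p=2$, $\lambda=1$, $S=\operatorname{diag}(1,1/20)$ and $X=(2S)^{1/2}$. The root is $\omega^\ast=(1,0)$, $d^\ast=(-1,0)$. It has no kinks and $X$ is invertible, so the hypotheses of [10, Theorem 3.8] hold and every iteration is a Newton step.

### 4.1 Convergence to a point that is not a root

Part 2 of [10, Theorem 3.8] asserts that if $t_k\to0$, then any accumulation point is the root.

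**Proposition 4.1.** *For these data, let $\rho_k=1/2$, $\sigma\in(0,1/2)$ and $m_0\in\{0,1\}$. There is a starting point for which $t_k=8^{-k-1}$ for all $k\ge0$ and the iterates converge to $\omega^\dagger=(1,-1/2)$, $d^\dagger=(-1,3/2)$, which is not a root.*

These parameters include the choice $\rho=0.5$, $\sigma=0.001$ of [10, Section 4.2]. The example also contradicts [10, Lemma F.3]. The proof of that lemma passes from upper bounds on difference quotients of $F_i$ to upper bounds on those of $F_i^2$. This step fails when $F_i<0$, and the last component of $F(x^\dagger)$ is $-1/2$.

Kinks of this sign are a known obstacle, and they motivate the modified directions of [14, 8, 5]. For cycling of the undamped Newton-min method, see [2]. Our starting point is specially constructed, so the example says nothing about typical runs.

### 4.2 The rate without unit steps

Start instead at $x^0\ne x^\ast$ with $(\omega_1,d_1)=(1,-1)$ and $|\omega_2+d_2|<1$, and keep $\rho_k$ constant. The map $F$ is affine on the segment from $x^0$ to $x^\ast$. Hence $v^k=x^\ast-x^k$, and (6) reads $(1-t)^2\le1-2\sigma t$. The same step $t$ is therefore chosen at every iteration, and

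$$x^k-x^\ast=(1-t)^k(x^0-x^\ast).$$

If $m_0=1$, as in the printed pseudocode of [10], or if $\sigma>1/2$, then $t<1$ and the rate is only linear.

## 5 Conclusion

The B-semismooth Newton step for ACCORD minimizes a strictly convex quadratic over a cone. This proves the main theorem of [10] and keeps the damped iterates bounded even when $S$ is singular. Under the hypotheses of [10], the iterates always converge, and they can miss the solution only by approaching a kink with summable step sizes. A lower threshold on the step size excludes that outcome.

# Appendix

## A Proofs for Section 2

### A.1 Proofs of Theorem 2.1 and Corollary 2.2

**Proof of Theorem 2.1.** Write $x+v=(w,e)$. The first block of (2) says $e=-Sw$.

Since $u_1=a-1/a$, we have $da/du_1=a^2/(1+a^2)$. The next row of (2) is therefore $w_1=a+\frac{a^2}{1+a^2}(w_1+e_1-u_1)$, that is, $e_1=w_1/a^2-2/a$.

For $i\ge2$, the function $\omega_i-\operatorname{prox}_h(u)_i$ coincides near $x$ with

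$$\lambda s_i-d_i\ \ (i\in\mathcal A),\qquad \omega_i\ \ (i\in\mathcal I^0),\qquad s_i\min\{s_i\omega_i,\ \lambda-s_id_i\}\ \ (i\in\mathcal K),$$

and the two arguments of the minimum agree at $x$. In each case, the value at $x$ plus the derivative along $v$ is thus the same expression evaluated at $(w,e)$. Put $\xi_i=\lambda-s_ie_i$ for $i\in\mathcal K$. Then (2) is equivalent to $e=-Sw$, $w_{\mathcal I^0}=0$ and

$$e_1=w_1/a^2-2/a,\qquad e_{\mathcal A}=\lambda s_{\mathcal A},\qquad \min\{s_iw_i,\xi_i\}=0\quad(i\in\mathcal K).\tag{9}$$

On substituting $e_{\mathcal B}=-S_{\mathcal B\mathcal B}w_{\mathcal B}$, conditions (9) and the definition of $\xi$ become

$$Hw_{\mathcal B}-g=E\xi,\qquad \min\{E^\top w_{\mathcal B},\,\xi\}=0\ \text{ componentwise}.\tag{10}$$

These are the KKT conditions of (5), which are necessary and sufficient for optimality.

By the rank hypothesis, $H\succeq S_{\mathcal B\mathcal B}\succ0$. So (5), whose feasible set is a closed convex cone, has exactly one minimizer. Its multiplier $\xi=E^\top(Hw_{\mathcal B}-g)$ is also unique. Hence (10) and (2) each have exactly one solution. The first equation of (10) is the formula for $w_{\mathcal B}$ in (4), and inserting it in the second gives (3). Thus (3) has exactly one solution too. Finally, $M\succ0$ because $H^{-1}\succ0$ and $E$ is injective. $\square$

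**Proof of Corollary 2.2.** The objective of (5) is at most $0$ at $w_{\mathcal B}$. Completing the square in $w_1$ gives

$$\tfrac12w^\top Sw+\tfrac12(w_1/a-2)^2+\lambda\sum_{i\in\mathcal A\cup\mathcal K}s_iw_i\le2.$$

Let $\mu>0$ be the least eigenvalue among the finitely many positive definite principal submatrices of $S$. Then $\frac\mu2\|w\|^2\le2+\lambda\sqrt p\,\|w\|$, which bounds $w$ independently of $x$. $\square$

### A.2 Translation into the notation of [10]

Order the coordinates as $1,\mathcal A,\mathcal I^+,\mathcal I^-,\mathcal I^0$. Let $D$ be the diagonal matrix indexed by $\mathcal B$ with entries $-1$ on $\mathcal I^-$ and $1$ elsewhere. Its columns indexed by $\mathcal K$ form $E$. The quantities defined in [10, (25)–(29)] are

$$b=a^{-2},\qquad c=(1+b)(\omega_1-a)=b\omega_1-d_1-2/a,\qquad N_1=DHD,\qquad C=S_{\mathcal I^0\mathcal B}D,$$

$$N=\begin{pmatrix}N_1&0\\C&I\end{pmatrix},\qquad P=-\begin{pmatrix}D&0\\0&I\end{pmatrix}(d+S_{\cdot\mathcal B}\,\omega_{\mathcal B})-(c,\ \lambda s_{\mathcal A}-d_{\mathcal A},\ 0,0,0).$$

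In particular, $N_1$ is symmetric positive definite. Writing $(w,e)=(\omega+v_\omega,d+v_d)$ in the proof above gives

$$v_{\omega,\mathcal I^0}=-\omega_{\mathcal I^0},\quad v_{d,\mathcal A}=\lambda s_{\mathcal A}-d_{\mathcal A},\quad v_{d,\mathcal I^\pm}=\omega_{\mathcal I^\pm}\mp\xi_{\mathcal I^\pm},\quad v_{d,1}=bv_{\omega,1}+c.$$

The equation $S_{\cdot\mathcal B}w_{\mathcal B}+e=0$, with the rows in $\mathcal I^-$ negated, becomes

$$N\begin{pmatrix}Dv_{\omega,\mathcal B}\\ v_{d,\mathcal I^0}\end{pmatrix}=P-(0,0,v_{d,\mathcal I^+},-v_{d,\mathcal I^-},0),\qquad\text{where}\quad N^{-1}=\begin{pmatrix}N_1^{-1}&0\\-CN_1^{-1}&I\end{pmatrix}.$$

These are the formulas of [10, Theorem 3.4]. That statement prints $-c$ in $v_{d,1}$, a misprint for the $+c$ of its equation (24).

The LCP of [10, (31), (34)] has matrix $(N_1^{-1})_{\mathcal K\mathcal K}=M$ and vector $E^\top H^{-1}DP_{\mathcal B}+(I-M)E^\top\omega_{\mathcal B}$. Since $d_{\mathcal K}=\lambda s_{\mathcal K}-\omega_{\mathcal K}$, we have $DP_{\mathcal B}=g-H\omega_{\mathcal B}+EE^\top\omega_{\mathcal B}$, so this vector equals $q$.

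## B Proofs for Section 3

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

We use one estimate for the proximal update, proved in Appendix B.2.

**Lemma B.1.** *There is $\gamma>0$ such that every update (7) satisfying (8) obeys*

$$\|\omega^+-\omega^\ast\|^2\le\|\omega-\omega^\ast\|^2-\gamma\,\theta(\omega^+,d^+).$$

**Proof of Theorem 3.1.** The map $F$ is smooth near $x^\ast$. By Theorem 2.1 at $x^\ast$, the equation $\nabla F(x^\ast)v=0$ has only one solution, so the Jacobian is invertible and $x^\ast$ is an isolated root. The roots form a convex set because (1) is convex. Hence there is no other root.

Write $\theta_k=\theta(x^k)>0$. By (2), $\theta(x^k+tv^k)=(1-2t)\theta_k+o(t)$ as $t\downarrow0$, so each line search terminates. Along an endless proximal phase, Lemma B.1 would make the values of $\theta$ summable although they all exceed $\theta_k$. So each phase terminates as well.

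Consider an infinite run and put $\varepsilon_k=\|\omega^k-\omega^\ast\|^2$. By Corollary 2.2, there is $R$ with $\|w-\omega^\ast\|^2\le R$ in every Newton step. Convexity of the squared norm and Lemma B.1 give

$$\varepsilon_{k+1}\le\begin{cases}(1-t_k)\varepsilon_k+t_kR&\text{in a Newton step},\\ \varepsilon_k-\gamma\theta_{k+1}&\text{in a proximal phase}.\end{cases}\tag{11}$$

Thus $\varepsilon_k\le\max\{\varepsilon_0,R\}$. The values $\theta_k$ decrease to a limit $\theta_\infty$, and $\|S\omega^k+d^k\|^2\le2\theta_0$. Therefore the $x^k$ are bounded, and so are the $v^k$ by (4).

*Case $\theta_\infty=0$.* Every accumulation point is a root, so $x^k\to x^\ast$. Eventually $\mathcal B(x^k)=\mathcal B(x^\ast)$, and only Newton steps occur.

Invertibility of $\nabla F(x^\ast)$ gives $\|v^k\|=O(\|F(x^k)\|)$, and Taylor's theorem then gives $\|F(x^k+v^k)\|=O(\|F(x^k)\|^2)$. If $m_0=0$ and $\sigma<1/2$, the unit step is tried and eventually passes (6). Since $\|F(x)\|$ is comparable to $\|x-x^\ast\|$ near $x^\ast$, the rate is quadratic.

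*Case $\theta_\infty>0$.* Let $\nu$ be the number of proximal phases. Summing (6) and (11) over the run gives

$$2\sigma\theta_\infty\sum_kt_k\le\theta_0,\qquad \nu\gamma\theta_\infty\le\varepsilon_0+R\sum_kt_k.$$

So $\sum t_k$ and $\nu$ are finite. As the $v^k$ are bounded, $x^k$ converges to some $x^\dagger$, and $\theta(x^\dagger)=\theta_\infty>0$.

Suppose that $x^\dagger$ has no kinks. Then $\theta$ is smooth near $x^\dagger$, so there are $L>0$ and $\bar t\in(0,1]$ such that

$$\theta(x^k+tv^k)\le(1-2t)\theta_k+Lt^2\qquad(0\le t\le\bar t,\ k\text{ large}).$$

Every $t\le t^\circ:=\min\{\bar t,\,2(1-\sigma)\theta_\infty/L\}$ then passes (6). Hence $t_k\ge\underline\rho\,t^\circ$ for large $k$, contradicting $\sum t_k<\infty$.

In both cases the iterates converge and the proximal phases are finite in number. The second case forces $\sum t_k<\infty$, $\mathcal K(x^\dagger)\ne\emptyset$ and $x^\dagger\neq x^\ast$. So the hypothesis of each of parts 1–3 places us in the first case. $\square$

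**Proof of Corollary 3.2.** Inequality (11) still holds, as does (6) for each Newton step taken. If an infinite run had $\theta_\infty>0$, it would have finitely many proximal phases and $\sum t_k<\infty$. This is impossible, because every Newton step has $t_k\ge\underline t$. So $\theta_\infty=0$ and $x^k\to x^\ast$. As in the first case above, eventually the rank test is passed and the unit step is accepted. The safeguard is then inactive and the rate is quadratic. $\square$

### B.2 Proof of Lemma B.1

Put $\Delta=\omega-\omega^\ast$ and $y=\delta/\tau-S\omega$. Then $y\in\partial h(\omega^+)$ and $-S\omega^\ast\in\partial h(\omega^\ast)$. Monotonicity of $\partial h$, followed by completion of a square, gives

$$\delta^\top(\Delta-\delta)\ge\tau\,\Delta^\top S(\Delta-\delta)\ge-\tfrac\tau4\,\delta^\top S\delta.$$

By (8),

$$\|\Delta\|^2-\|\Delta-\delta\|^2=\|\delta\|^2+2\delta^\top(\Delta-\delta)\ge\kappa\|\delta\|^2.$$

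Also $\omega^+=\operatorname{prox}_h(\omega^++y)$ and $\operatorname{prox}_h$ is nonexpansive, so

$$\|F(\omega^+,d^+)\|\le\|y-d^+\|=\|\delta/\tau-S\delta\|\le(1/\underline\tau+\|S\|)\,\|\delta\|.$$

Take $\gamma=2\kappa(1/\underline\tau+\|S\|)^{-2}$. $\square$

## C Proof of Proposition 4.1

For $r\ge0$, let $x(r)$ be the point with $\omega=(1,\ 39r/2-20)$ and $d=(-1,\ 1+r/2)$. Then $u=(0,\ 20r-19)$. With $\psi=\min\{2,\ 20(1-r)_+\}$,

$$F(x(r))=\big(0,\ \tfrac{59}{40}r,\ 0,\ -\tfrac r2-\psi\big),\qquad 2\theta(x(r))=\beta r^2+r\psi+\psi^2,$$

where $\beta=(59/40)^2+1/4<5/2$. For $r>1$, the vector $F(x(r))$ is $r$ times a fixed vector. So $x(0)-x(r)$ solves (2), and by uniqueness it is the Newton direction. A step of size $t$ moves $x(r)$ to $x((1-t)r)$.

Put $\alpha_k=8^{-k-1}$ and $r_k=\prod_{j\ge k}(1-\alpha_j)^{-1}$. From $1/r_k\ge1-\frac87\alpha_k\ge\frac67$ we get

$$1<r_k\le1+\tfrac43\alpha_k\le\tfrac76.$$

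We claim that the line search at $x(r_k)$ returns $\alpha_k$. This trial step leads to $x(r_{k+1})$ and multiplies $\theta$ by $(1-\alpha_k)^2\le1-2\sigma\alpha_k$, so it passes (6).

Each earlier trial step has $2\alpha_k\le t\le1$ and leads to $x(r)$ with $0\le r\le r_k-2\alpha_k$. Hence $1-r\ge\frac23\alpha_k\ge\frac12(r_k-1)$, so $r<1$ and $r_k-r\le3(1-r)$. There are two cases.

- If $r\le9/10$, then $\psi=2$ and $2\theta(x(r))\ge4>\beta r_k^2$.
- If $r>9/10$, then
$$r\psi\ge18(1-r)>\tfrac52\cdot\tfrac{13}6\cdot3(1-r)\ge\beta(r_k+r)(r_k-r).$$

In both cases $\theta(x(r))>\theta(x(r_k))$, so the trial step is rejected. This proves the claim.

Starting from $x^0=x(r_0)$, we obtain $t_k=\alpha_k$ and $x^k=x(r_k)\to x(1)=x^\dagger$, where $\theta(x^\dagger)=\beta/2>0$. $\square$
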